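# Spectral-Norm Block Matrix Multiplication with a Hereditary Optimality Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling methods approximate a matrix product by a reweighted subset of its column-row blocks. The block probabilities of (Wu, 2018), made efficiently computable by (Yang and Musco, 2023), are optimal among i.i.d. unbiased samplers in the Frobenius norm. The best subset of blocks can be far more accurate than any such sampler, but it is NP-hard to find.

We show that one can efficiently compete with the best subset in the hereditary sense of discrepancy theory, and can do so in the spectral norm. Let $\Delta_k$ be the least number such that every sub-collection of blocks has its partial product approximated, to spectral error $\Delta_k$, by a nonnegative combination of $k$ of its own blocks. Given an $m\times n$ matrix $A$ and an $n\times p$ matrix $B$ with blocks of size at most $q$, our algorithm returns a nonnegative combination of at most $k\Gamma$ blocks, where $\Gamma=(q\log(mnp/\delta)/\epsilon)^{O(1)}$. With probability $1-\delta$, its spectral error is at most $(2+\epsilon)\Delta_k+\delta\|A\|_F\|B\|_F$. It uses $k^3n(m+p)\Gamma$ arithmetic operations, which is near-linear in the dense input size for fixed $k$, $q$ and $\epsilon$.

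**2012 ACM Subject Classification** Theory of computation → Sketching and sampling

**Keywords and phrases** Approximate matrix multiplication, spectral norm, hereditary guarantees, trace estimation

## 1 Introduction

Replacing a large matrix by a few of its own rows or columns is a basic operation of randomized numerical linear algebra. It preserves sparsity and structure, and it underlies fast algorithms for regression, low-rank approximation and graph sparsification. Worst-case sample sizes for these tasks are well understood. Much less is known about doing nearly as well as possible on the input at hand. We study this question for matrix multiplication.

### 1.1 Matrix Multiplication by Sampling

Partition the columns of $A\in\mathbb R^{m\times n}$ into blocks $A_1,\dots,A_\ell$ of at most $q$ columns, and the rows of $B\in\mathbb R^{n\times p}$ into matching blocks $B_1,\dots,B_\ell$. A sampling method approximates $AB=\sum_iA_iB_i$ by $\sum_iw_iA_iB_i$, where $w$ is sparse and nonnegative.

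Drineas, Kannan and Mahoney [9] found the i.i.d. sampling probabilities that minimize the expected squared Frobenius error when $q=1$. Wu [20] did the same for blocks. With $s$ samples, Wu's method has root mean squared Frobenius error at most

$$\frac1{\sqrt s}\sum_i\|A_iB_i\|_F.\tag{1}$$

Yang and Musco [21] used Hutchinson's trace estimator to match (1), up to a constant, with near-linear preprocessing time. They proposed biased estimators as a direction for further work.

Many applications need control of the spectral norm $\|\cdot\|$. For $q=1$, Cohen, Nelson and Woodruff [6], building on [3], showed that $O(r/\epsilon^2)$ columns give spectral error

$$\epsilon\sqrt{\big(\|A\|^2+\|A\|_F^2/r\big)\big(\|B\|^2+\|B\|_F^2/r\big)}.\tag{2}$$

Sampling by joint leverage scores was recently studied in [5].

#### 1.1.1 The Best Subset of Blocks

Bounds (1) and (2) depend only on norms. They cannot detect that some block products are linear combinations of others, or that many blocks can be ignored together. Belabbas and Wolfe [4] studied the best subset directly. For $q=1$ and the Frobenius norm, they found the optimal weights for a given subset and analyzed two selection rules.

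Competing with the best $k$ blocks using only $k$ blocks is NP-hard for every approximation factor. Take an instance of exact cover by 3-sets in which each of the $m$ elements lies in exactly three sets [10]. Let $A$ be its incidence matrix and let $B$ be the all-ones column. Then $m/3$ columns give zero error exactly when an exact cover exists.

### 1.2 Our Contributions

We compare with the hardest sub-collection of the input. For $1\le k\le\ell$, define the *hereditary optimum*

$$\Delta_k=\max_{T\subseteq[\ell]}\ \min\Big\{\Big\|\sum_{i\in T}(1-w_i)A_iB_i\Big\|:\ w\in\mathbb R^T_{\ge0},\ |\operatorname{supp}w|\le k\Big\}.$$

The minimizing weights may be biased and may be found by exhaustive search.

▶ **Theorem 1.** *Let $\epsilon,\delta\in(0,1/2]$ and $1\le k\le\ell$. For some $\Gamma=(q\log(mnp/\delta)/\epsilon)^{O(1)}$, a randomized algorithm uses $k^3n(m+p)\Gamma$ arithmetic operations and returns $w\ge0$ with at most $k\Gamma$ nonzero entries. With probability at least $1-\delta$,*

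$$\Big\|AB-\sum_iw_iA_iB_i\Big\|\le(2+\epsilon)\Delta_k+\delta\|A\|_F\|B\|_F.$$

Suppose that some method, however slow, always achieves spectral error $\mathcal E(A,B)$ with $k$ nonnegative weights, and that $\mathcal E$ does not increase when blocks are deleted. Then $\Delta_k\le\mathcal E(A,B)$. Bound (1) has this property, as does (2) for $q=1$.

Thus one algorithm matches *every* guarantee of this kind, up to the factor $2+\epsilon$, the additive term and the oversampling $\Gamma$. For single columns and fixed $\epsilon$, the oversampling is polylogarithmic. Section 4 shows that the error can be smaller than that of every unbiased sampler of the same size by a factor of $n/\operatorname{polylog}n$.

#### 1.2.1 Earlier Hereditary Guarantees

Hereditary benchmarks come from discrepancy theory [14]. Bansal [2] gave an efficient algorithm that competes with hereditary discrepancy, and Larsen [12] gave a fast one. Dadush, Nikolov, Talwar and Tomczak-Jaegermann [8] treated arbitrary norms. These results concern signs and lose logarithmic factors in the error. Our competitor uses arbitrary nonnegative weights, and we lose a constant factor in the error. We know of no earlier guarantee of this type for spectral-norm matrix multiplication.

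### 1.3 Dropping Blocks That Are Buried in Noise

Test the error against a fixed matrix. Call a block *buried* if its contribution to this test is small compared with the noise that sampling it would add. Our key observation is that the buried blocks contribute at most about $2\Delta_k$ in total.

To see why, keep the buried blocks on the positive side of a random hyperplane, which is about half of them. The noise of any $k$ of these cannot cancel under nonnegative weights. Hence even the best approximation of this half must give up its contribution. Buried blocks can therefore be dropped, and the remaining blocks turn out to be cheap to sample.

The spectral norm creates three difficulties.

1. Noise is a matrix variance, with no single value per block. We control it through a chain of Frobenius norms on subspaces of halving dimension.
2. Matrix concentration also needs every sampled term to be small. We obtain this from the low rank of the competitor's approximations, after removing a low-dimensional component.
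3. No single test matrix suffices. We combine tests by matrix multiplicative weights.

Several ingredients are borrowed. The sketched multiplicative weights method is from [1]. Gaussian rounding and diagonal rescaling follow proofs of the little Grothendieck inequality [17]. Removing a low-dimensional component before sampling is the idea of Hutch++ [15], and it is combined with nonnegative weights in [11]. Our last sampling step uses the Lewis weight iteration of [7] and the symmetrization argument of [18].

### 1.4 Paper Organization

Section 2 describes the algorithm and bounds its running time. Section 3 proves the error bound. Section 4 gives examples, and Section 5 concludes.

## 2 Methodology

### 2.1 Notation

We write $\|\cdot\|_*$ for the nuclear norm, $\langle X,Y\rangle=\operatorname{tr}X^TY$, $|X|=(X^2)^{1/2}$ and $a_+=\max(a,0)$. Vector norms are Euclidean unless marked. Projections are orthogonal, and $P^\perp=I-P$. A *density* is a positive semidefinite (PSD) matrix of trace one. Terms of the form $0/0$ are omitted from sums.

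The notation $\tilde O$ hides factors $(q\log(mnp/\delta)/\epsilon)^{O(1)}$. We assume exact real arithmetic, with small eigendecompositions at cubic cost. Every randomized subroutine depends logarithmically on its failure probability. We make the total failure probability at most $\delta$ and assume below that all subroutines succeed.

Scale so that $\|A\|_F=\|B\|_F=1$. Put $N=m+p$, $b=\lceil k\ln(e\ell/k)\rceil$, $L=\lceil\log_2(1/\delta)\rceil$, and

$$M_i=\begin{pmatrix}0&A_iB_i\\(A_iB_i)^T&0\end{pmatrix},\qquad Z_i=\begin{pmatrix}A_i&0\\0&B_i^T\end{pmatrix},\qquad M_T=\sum_{i\in T}M_i.$$

A linear combination of the $M_i$ has symmetric spectrum and the same norm as the corresponding combination of the $A_iB_i$. Also $\operatorname{rank}M_i\le2q$ and $\sum_i\|M_i\|\le1$.

A *certificate of size $\omega$* for $U\subseteq[\ell]$ is a family of PSD matrices $(X_i)_{i\in U}$ with

$$\operatorname{range}X_i\subseteq\operatorname{range}Z_i,\qquad -X_i\preceq M_i\preceq X_i,\qquad\sum_{i\in U}X_i\preceq\omega I.$$

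It implies $\|M_T\|\le\omega$ for all $T\subseteq U$. The matrices $Z_iZ_i^T$ form the *initial certificate*, of size 1. For a density $\rho$, define the *score* $\alpha_i(\rho)=\|\rho^{1/2}M_i\rho^{1/2}\|_*$. Any certificate gives $\alpha_i(\rho)\le\langle\rho,X_i\rangle$.

### 2.2 Two Standard Tools

For $H=XX^T$, randomized subspace iteration [16] uses $\tilde O(r)$ products with $X$ and $X^T$ to find a projection $Q=\mathrm{Top}(H,r)$. It has rank at most $r$, its range lies in that of $H$, and

$$\|Q^\perp HQ^\perp\|\le4\lambda_{r+1}(H)\le\frac{4\operatorname{tr}H}{r+1}.\tag{3}$$

The second tool is matrix multiplicative weights, in the following form.

▷ **Claim 2.** Let $\eta\in(0,1)$. Let the $X_i$ be PSD, with $\operatorname{range}X_i\subseteq\operatorname{range}Z_i$ and $\sum_iX_i\preceq\omega I$. In time $\tilde O(nN)\eta^{-O(1)}$, one can play $O(\eta^{-2}\log N)$ rounds of the following game. In round $t$, announce a density $\rho_t$ of rank $\tilde O(\eta^{-2})$. Then receive $E_t=\sum_iE_{t,i}$ with $-X_i\preceq E_{t,i}\preceq X_i$, possibly depending on $\rho_t$. At the end,

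$$\lambda_{\max}(\operatorname{avg}_tE_t)\le\operatorname{avg}_t\langle\rho_t,E_t\rangle+\eta\omega.$$

*Proof.* Let $\eta'$ be a small constant multiple of $\eta$, and let $W_t=\exp(\eta'\sum_{s<t}E_s/2\omega)$. After $\lceil\ln N/\eta'^2\rceil$ rounds, the densities $\sigma_t=W_t^2/\operatorname{tr}W_t^2$ satisfy the claim with additive term $2\eta'\omega$ [1].

A Taylor polynomial $\tilde W_t$ of degree $O(\log N/\eta')$ approximates every eigenvalue of $W_t$ within a factor $1\pm\eta'$. Announce $\rho_t\propto\tilde W_tGG^T\tilde W_t$, where $G$ is a fresh Gaussian matrix with $\tilde O(\eta^{-2})$ columns. After scaling, $G^T$ preserves $\|\tilde W_t\|_F$, and all lengths in each $\operatorname{range}(\tilde W_tZ_i)$, within a factor $1\pm\eta'$.

Hence $\langle\rho_t,Y\rangle=(1\pm O(\eta'))\langle\sigma_t,Y\rangle$ simultaneously for all PSD $Y$ whose range lies in some $\operatorname{range}Z_i$. Taking $Y=X_i\pm E_{t,i}$ gives $|\langle\rho_t-\sigma_t,E_t\rangle|=O(\eta'\omega)$. ◁

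### 2.3 Hereditary Approximate Matrix Multiplication

The algorithm works with a guess $\tau$ for $\Delta_k$. It uses an absolute constant $C_0\ge1$, a threshold $\theta$ with $1/\theta=\tilde O(\sqrt k)$, and an oversampling factor $\kappa=\tilde O(1)$. All three are fixed in Section 3.

The first subroutine removes blocks until the rest have a smaller certificate.

**Algorithm 1** Shrink.

*Input:* a set $U$, a certificate $(X_i)$ of size $\omega$, and a rule mapping score vectors to subsets of $U$.

Write $X_i=K_iK_i^T$, where $K_i$ has $2q$ columns, and $M_i=K_iC_iK_i^T$ with $C_i$ symmetric and $\|C_i\|\le1$. Let $\gamma=48^{-2}$. Run Claim 2 with the matrices $(4q/\gamma)X_i$ and $\eta=\gamma/(32q)$. For each announced $\rho$:

1. Apply the rule to $(\alpha_i(\rho))_{i\in U}$ and remove the resulting set from $U$.
2. For $i\in U$, let $V_i=K_i^T\rho K_i$ and $\bar V_i=V_i+\frac{\gamma\operatorname{tr}V_i}{2q}I$. Set $E_i=X_i$ if $V_i=0$, and otherwise set
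$$E_i=K_i\bar V_i^{-1/2}\,\big|\bar V_i^{1/2}C_i\bar V_i^{1/2}\big|\,\bar V_i^{-1/2}K_i^T.$$
3. Reply with $\sum_{i\in U}E_i$.

*Return* $U$ and, for each $i\in U$, the average of $E_i$ over the rounds.

The second subroutine subtracts a low-dimensional component from the matrices $PM_i$.

**Algorithm 2** Deflate$(P,r)$.

*Case (a): $P$ is a projection of rank at most $r$.*

1. View $u_i=PM_i/\sqrt r$ as a vector of length $rN$.
2. Repeat $L$ times: compute $Q=\mathrm{Top}(\sum_iu_iu_i^T/\|u_i\|,\,400b)$ and replace every $u_i$ by $Q^\perp u_i$.
3. Set $R_i=\sqrt r\,u_i$, viewed again as a matrix with $R_i=PR_i$.

*Case (b): $P=I$ and $r=k$.*

1. Start with $P_*=0$, $\omega=1$ and the initial certificate.
2. While $\omega>32C_0\sqrt q\,\tau$:
   - Run Shrink on all the compressed terms $M_i'=P_*^\perp M_iP_*^\perp$, with $P_*^\perp Z_i$ in place of $Z_i$. The rule returns $\{i:\alpha_i>t_0\|M_i'\|_F\}$, where $t_0=1/(100C_0q\sqrt{kb})$.
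   - For the removed indices set $X_i=|M_i'|$. For the others take the $X_i$ returned by Shrink.
   - Add $\mathrm{Top}(\sum_{\text{removed}}X_i,\,\tilde O(k))$ to $P_*$. Replace each $X_i$ by $P_*^\perp X_iP_*^\perp$ and halve $\omega$.
3. Obtain $R_i'$ from case (a) for $P_*$, with $r=\max(1,\operatorname{rank}P_*)$. Set $R_i=R_i'+P_*^\perp R_i'^T+P_*^\perp M_iP_*^\perp$.

*Return* the matrices $R_i$ and the vectors $\phi_i$ of coordinates subtracted in case (a).

The vectors $\phi_i$ have length $\tilde O(k)$. In both cases, $PM_i-R_i$ is a linear function of $\phi_i$, and this function does not depend on $i$. In case (b), this follows from $M_i=P_*M_i+P_*^\perp(P_*M_i)^T+P_*^\perp M_iP_*^\perp$.

The third subroutine finds blocks that are not buried and adds a sample of them to a global set $S$.

**Algorithm 3** Select$(\alpha)$.

*Input:* a nonnegative vector $\alpha$, extended by zeros to $[\ell]$.

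1. Set $J=[\ell]$, $P_0=I$ and $r_0=k$. For $h=0,1,\dots$, while $r_h\ge1$:
   - Let $(R_i^h,\phi_i^h)=\mathrm{Deflate}(P_h,r_h)$ and $c_i^h=\|R_i^h\|_F/\sqrt{r_h}$.
   - Delete from $J$ every $i$ with $\alpha_i\le\theta c_i^h$.
   - Set $H_h=\sum_{i\in J}R_i^h(R_i^h)^T/c_i^h$, $r_{h+1}=\lfloor r_h/2\rfloor$ and $P_{h+1}=\mathrm{Top}(H_h,r_{h+1})$.
2. For $i\in J$, concatenate the $\phi_i^h$ into $\phi_i$, and set $\pi_i^0=1/\ell+(\sqrt k/\tau)\sum_hc_i^h$. Start from $\pi=\pi^0+1$ and apply $O(\log\ell)$ simultaneous updates
$$\pi_i\leftarrow\max\big\{\pi_i^0,\ (\phi_i^TG^+\phi_i)^{1/2}\big\}.$$
Here $G^+$ is the pseudoinverse of $G=\sum_{j\in J}\phi_j\phi_j^T/\pi_j$, always formed from the current $\pi$.
3. Implicitly define $R_i=M_i-\sum_{j\in J}(\phi_i^TG^+\phi_j/\pi_j)M_j$. Use Hutchinson's estimator, as in [21], to find $\nu_i\in[\|R_i\|_F,2\|R_i\|_F]$.
4. Repeat $\tilde O(1)$ times: add each $i\in J$ to $S$ independently with probability $\bar p_i=\min\{1,\kappa(\pi_i+\nu_i/\tau)\}$.

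*Return* $J$.

The main algorithm combines these subroutines.

**Algorithm 4** Hereditary AMM.

Set $S=\emptyset$. Run steps 1 and 2 for every $\tau=2^{-j}\in[\delta,1]$. Abandon a guess if it would add more indices to $S$ than the $\tilde O(k)$ bound proved in Section 3.

1. Start with $U=[\ell]$, $\omega=1$ and the initial certificate. While $\omega>32C_0\sqrt q\,\tau$, run Shrink with the rule Select and divide $\omega$ by 4.
2. Run Claim 2 with the final certificate and $\eta=\epsilon/(32C_0\sqrt q)$. For each announced $\rho_t$, compute $J_t=\mathrm{Select}\big((\langle\rho_t,M_i\rangle_+)_{i\in U}\big)$ and reply with $M_{U\setminus J_t}$.

*Return* a vector $w\in[0,2\ell]^S$ that minimizes $\|M_{[\ell]}-\sum_{i\in S}w_iM_i\|$ up to a factor $1+O(\epsilon)$ and an additive $O(\epsilon\delta)$.

▷ **Claim 3.** Algorithm 4 returns $\tilde O(k)$ blocks and runs in time $\tilde O(k^3nN)$.

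*Proof.* The size bound holds by construction. Each subroutine is called $\tilde O(1)$ times. Certificates are stored as factors with at most $2q$ columns, and the matrices $R_i^h$ as factors with $\tilde O(k)$ columns.

Every call to Top therefore acts on a matrix with $\tilde O(k\ell N)$ entries and costs $\tilde O(k^2\ell N)$. Step 2 of Select costs $\tilde O(k^2\ell)$. For a Hutchinson probe $g$, all the vectors $R_ig$ are obtained from the vectors $M_ig$ in time $\tilde O(k\ell N)$.

For the final minimization, use the ellipsoid method. Let $E(w)$ be the error matrix. At a feasible center $w$, the power method finds a unit vector $x$ with $x^TE(w)x\ge(1-\epsilon)\|E(w)\|$. Discard all $w'$ with $x^TE(w')x\ge x^TE(w)x$. These points satisfy $\|E(w')\|\ge(1-\epsilon)\|E(w)\|$.

After $\tilde O(k^2)$ steps, a volume comparison shows that some feasible point within $\ell_\infty$ distance $\epsilon\delta$ of a minimizer has been discarded. The objective is 1-Lipschitz in that distance. So the center with the least recorded value $x^TE(w)x$ is accurate enough. Each step costs $\tilde O(nN+k^2)$, and $k\le n$. ◁

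## 3 Error Analysis

Write $\Delta=\Delta_k$. Since $\Delta\le1$, we can fix a guess with $\max(\Delta,\delta)\le\tau\le2\max(\Delta,\delta)$. For every $T\subseteq[\ell]$, fix a nonnegative combination $Y_T$ of at most $k$ terms of $T$ with $\|M_T-Y_T\|\le\Delta$.

### 3.1 Consequences of a Small Hereditary Optimum

Let $\Lambda$ be a linear map from matrices to a Euclidean space, and let $g$ be a standard Gaussian vector in that space. Let $\xi$ be the largest norm of the projection of $g$ onto the span of $k$ of the vectors $\Lambda M_i$.

Each such projection $P$ satisfies $\mathbb E e^{\|Pg\|^2/4}\le2^{k/2}$, and there are at most $e^b$ of them. Jensen's inequality gives $\mathbb E\xi^2\le6b$. Therefore

$$\langle g,\Lambda Y_T\rangle\le\xi\|\Lambda Y_T\|\ \text{ for all }T,\qquad\mathbb E\xi\le\sqrt{6b}.\tag{4}$$

We first show that, in any Euclidean seminorm dominated by the spectral norm, all partial sums lie near one small subspace.

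▶ **Lemma 4.** *Suppose $\|\Lambda M\|\le\|M\|$ for all symmetric $M$. There is a subspace $\mathcal F$ of dimension at most $200b$ such that $\operatorname{dist}(\sum_iz_i\Lambda M_i,\mathcal F)\le15\tau$ for all $z\in[-1,1]^\ell$.*

*Proof.* Let $V$ have the nonzero vectors $v_i=\Lambda M_i$ as columns, and put $\lambda=\tau^2/b$. Define $\varphi(x)=\ln x-1+1/x$ for $x\ge1$ and $\varphi(x)=0$ otherwise. This function is continuously differentiable, and $\psi(x):=x\varphi'(x)=(1-1/x)_+$, with $\psi(0)=0$.

Over positive diagonal matrices $D=\operatorname{diag}(d_i)$, minimize

$$\operatorname{tr}\varphi(W)+\operatorname{tr}D/\lambda,\qquad W=D^{-1/2}V^TVD^{-1/2}.$$

The objective tends to infinity when any $d_i$ tends to $0$ or $\infty$, so a minimizer exists. Differentiating in $\ln d_i$ gives $d_i=\lambda\psi(W)_{ii}$. Thus $\operatorname{tr}D=\lambda r$, where $r=\operatorname{tr}\psi(W)$.

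Let $H=VD^{-1}V^T$ and $K=(\psi(H)H^+)^{1/2}$. Then

$$\|K\|\le1,\qquad\|K\|_F^2\le r,\qquad V^TK^2V=D^{1/2}\psi(W)D^{1/2}\preceq D.$$

It follows that $\|Kv_i\|=d_i/\sqrt\lambda$ and $\|K\Lambda M_T\|\le\sqrt{\lambda r}$ for all $T$.

Take $T=\{i:\langle g,Kv_i\rangle>0\}$. Split $M_T=(M_T-Y_T)+Y_T$ and apply (4) to $K\Lambda$:

$$\frac{\sqrt\lambda\,r}{\sqrt{2\pi}}=\mathbb E\langle g,K\Lambda M_T\rangle\le\tau\sqrt r+\sqrt{6b}\,\big(\sqrt{\lambda r}+\tau\big).$$

Since $\tau=\sqrt{\lambda b}$, this forces $r\le100b$.

Let $\mathcal F$ be spanned by the eigenvectors of $H$ with eigenvalue above 2. Each contributes at least $1/2$ to $r$, so $\dim\mathcal F\le200b$. Finally, $\operatorname{dist}(Vz,\mathcal F)^2\le2z^TDz\le200\tau^2$. ◀

Next we formalize the noise of a block. Call $c\in\mathbb R^\ell_{\ge0}$ a *$\beta$-cost* if there are a linear map $\Lambda$ and numbers $e_i\ge0$ such that

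$$c_i\le\|\Lambda M_i\|+e_i,\qquad\|\Lambda Y_T\|\le\beta\ \text{ for all }T,\qquad\sum_ie_i\le\beta\sqrt b.$$

A sum of $s$ such vectors is an $s\beta$-cost, as witnessed by the map $\sqrt s\,(\Lambda_1\oplus\dots\oplus\Lambda_s)$. The following lemma bounds the contribution of buried blocks and is the source of the factor 2.

▶ **Lemma 5.** *Let $c$ be a $\beta$-cost, $t>0$ and $\eta\in(0,1/2]$. For a symmetric matrix $F$, put $a_i=\langle F,M_i\rangle$. Then*

$$\sum_{i:\,0<a_i\le tc_i}a_i\le(2+4\eta)\|F\|_*\Delta+\frac{21\,t\beta\sqrt b}{\eta}.\tag{5}$$

*Moreover, there is an absolute constant $C_0\ge1$ such that, for every density $\rho$, both $\alpha_i=\alpha_i(\rho)$ and $\alpha_i=\langle\rho,M_i\rangle_+$ satisfy*

$$\sum_{i:\,\alpha_i\le tc_i}\alpha_i\le C_0\sqrt q\,\big(\tau+t\beta\sqrt b\big).\tag{6}$$

*Proof.* Indices with $a_i\le2te_i$ contribute at most $2t\beta\sqrt b$ to (5). The other indices in the sum form a set $U$ on which $0<a_i\le2t\|\Lambda M_i\|$. Define

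$$T=\{i\in U:\langle g,\Lambda M_i\rangle\ge\eta\|\Lambda M_i\|\}.$$

Each $i\in U$ lies in $T$ with probability at least $(1-\eta)/2$. Write $Y_T=\sum_{i\in T}w_iM_i$. Since $w\ge0$,

$$\langle F,Y_T\rangle\le2t\sum_iw_i\|\Lambda M_i\|\le\frac{2t}\eta\langle g,\Lambda Y_T\rangle\le\frac{2t\beta\xi}\eta.$$

Consequently,

$$\frac{1-\eta}2\sum_{i\in U}a_i\le\mathbb E\langle F,M_T\rangle\le\|F\|_*\Delta+\frac{2t\beta\sqrt{6b}}\eta.$$

Using $2/(1-\eta)\le2+4\eta\le4$ gives (5). Taking $F=\rho$ and $\eta=1/2$ gives (6) for $\alpha_i=\langle\rho,M_i\rangle_+$.

For $\alpha_i=\alpha_i(\rho)$, draw independent Gaussian vectors $u,v$ with covariance $\rho$, and let $F=(uv^T+vu^T)/2$. Then $\mathbb E\|F\|_*\le1$ and $a_i=u^TM_iv$. Put $s_i=\|\rho^{1/2}M_i\rho^{1/2}\|_F$, so that $\alpha_i/\sqrt{2q}\le s_i\le\alpha_i$.

We have $\mathbb Ea_i^2=s_i^2$ and $\mathbb Ea_i^4\le9s_i^4$. Hölder's inequality gives $\mathbb E|a_i|\ge s_i/3$. The event $|a_i|>6s_i$ contributes at most $s_i/6$ to this expectation. Therefore

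$$\frac16\sum_{i:\,\alpha_i\le tc_i}s_i\le\mathbb E\sum_{i:\,|a_i|\le6tc_i}|a_i|.$$

Applying (5) to $F$ and $-F$, with $\eta=1/2$, proves (6). ◀

### 3.2 Analysis of Shrink and Deflate

▶ **Lemma 6.** *Suppose that every application of the rule in Shrink leaves $\sum_{i\in U}\alpha_i(\rho)\le\omega/16$. Then Shrink returns a certificate of size $\omega/4$.*

*Proof.* Since $|X|\succeq\pm X$, we have $E_i\succeq\pm M_i$. If $V_i\ne0$, the condition number of $\bar V_i$ is at most $4q/\gamma$. Hence $0\preceq E_i\preceq(4q/\gamma)X_i$, as Claim 2 requires.

The matrices $V_i$ and $\bar V_i$ commute, so $\|\bar V_i^{1/2}-V_i^{1/2}\|_F^2\le\gamma\operatorname{tr}V_i$. Also $\|V_i^{1/2}C_iV_i^{1/2}\|_*=\alpha_i(\rho)$. Using $V_i\preceq\bar V_i$, and then $\|XC_iY\|_*\le\|X\|_F\|Y\|_F$, we obtain

$$\langle\rho,E_i\rangle\le\|\bar V_i^{1/2}C_i\bar V_i^{1/2}\|_*\le\alpha_i(\rho)+3\sqrt\gamma\operatorname{tr}V_i.$$

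Now $\sum_i\operatorname{tr}V_i\le\omega$ and $3\sqrt\gamma=1/16$. So each reply has inner product at most $\omega/8$ with $\rho$.

The additive term in Claim 2 is also $\omega/8$. The average reply is therefore at most $(\omega/4)I$, and it dominates the sum of the returned matrices. ◀

Lemmas 5 and 6 also apply to the compressed terms $P_*^\perp M_iP_*^\perp$, with competitors $P_*^\perp Y_TP_*^\perp$, because compression increases neither ranks nor errors.

▶ **Lemma 7.** *In both cases of Deflate, $c_i=\|R_i\|_F/\sqrt r$ is an $\tilde O(\tau)$-cost.*

*Proof. Case (a).* The map $\Lambda M=\operatorname{vec}(PM)/\sqrt r$ satisfies the hypothesis of Lemma 4. Let $\mathcal F$ be the resulting subspace. In any round, the $u_i$ are the images of the $\Lambda M_i$ under a common projection. Let $\mathcal F'$ be the image of $\mathcal F$ under that projection, and let $H=\sum_iu_iu_i^T/\|u_i\|$.

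We claim that $\lambda_{400b+1}(H)=O(\tau/\sqrt b)$. Assume that this eigenvalue is positive. The span of the top $400b$ eigenvectors contains a subspace of dimension $200b$ orthogonal to $\mathcal F'$. Let $\Pi$ project onto it. By Lemma 4, every signed sum of the $\Pi u_i$ has norm at most $15\tau$. Choosing the signs of $\langle g,\Pi u_i\rangle$ gives

$$200b\,\lambda_{400b+1}(H)\le\operatorname{tr}(\Pi H)\le\sum_i\|\Pi u_i\|=\sqrt{\tfrac\pi2}\;\mathbb E\sum_i|\langle g,\Pi u_i\rangle|\le19\tau\sqrt{200b}.$$

This proves the claim.

Let $u_i'=Q^\perp u_i$ be the updated vectors, and let $\Pi'$ project onto $Q^\perp\mathcal F'$. By (3), $\sum_iu_i'u_i'^T/\|u_i\|$ has norm $O(\tau/\sqrt b)$. Whenever $\|u_i'\|>\|u_i\|/2$,

$$\|u_i'\|=\frac{\|\Pi'u_i'\|^2+\|\Pi'^\perp u_i'\|^2}{\|u_i'\|}\le\frac{2\|\Pi'u_i'\|^2}{\|u_i\|}+\operatorname{dist}(\Lambda M_i,\mathcal F).$$

Since $\operatorname{rank}\Pi'\le200b$, the first terms on the right sum to $O(\tau\sqrt b)$ in each round.

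Norms never increase. So each $c_i$ either obeys this bound in some round, or is at most $2^{-L}\|M_i\|$. The latter quantities sum to at most $\delta\le\tau$. Hence

$$c_i\le\operatorname{dist}(\Lambda M_i,\mathcal F)+e_i,\qquad\sum_ie_i=O(L\tau\sqrt b).$$

Finally, $\operatorname{dist}(\Lambda Y_T,\mathcal F)\le16\tau$ for all $T$. Thus $c$ is an $O(L\tau)$-cost.

*Case (b).* We show inductively that the $X_i$ form a certificate of size $\omega$ for the compressed terms. Given such a certificate, each compressed $Y_T$ has rank at most $2qk$. Inside the loop, its norm is at most $\omega+\tau\le2\omega$. So $(\|M_i'\|_F)_i$ is a $\beta$-cost for the compressed terms, with $\beta=2\omega\sqrt{2qk}$.

By (6), the rule leaves total score at most $C_0\sqrt q(\tau+t_0\beta\sqrt b)\le\omega/16$. Lemma 6 gives a certificate of size $\omega/4$ for the surviving indices.

The scores sum to at most $\omega$. Each application of the rule therefore removes terms of total Frobenius norm at most $\omega/t_0$. It follows that $\sum_{\text{removed}}|M_i'|$ has trace $\tilde O(k\omega)$. By (3), projecting out $\tilde O(k)$ directions reduces its norm to $\omega/4$. The two parts together form a certificate of size $\omega/2$.

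After at most $L$ iterations, $\operatorname{rank}P_*=\tilde O(k)$ and $\omega=\tilde O(\tau)$. The same rank argument now shows that $\|P_*^\perp M_iP_*^\perp\|_F/\sqrt k$ is an $\tilde O(\tau)$-cost. Since

$$\|R_i\|_F\le2\|R_i'\|_F+\|P_*^\perp M_iP_*^\perp\|_F,$$

case (a) completes the proof. ◀

### 3.3 Analysis of Select

Select has at most $1+\log_2k$ levels. By Lemma 7, $c=\sum_hc^h$ is a $\beta_0$-cost, for a bound $\beta_0=\tilde O(\tau)$ that does not depend on $\alpha$ or $\theta$. We set

$$\theta=\frac{\epsilon^2\tau}{\beta_0\sqrt b}.$$

Every input $\alpha$ to Select is a restriction of one of the vectors in (6), and it satisfies $\sum_i\alpha_i\le1$. By construction,

$$\alpha_i\le\theta c_i\quad\text{for all }i\notin J.\tag{7}$$

▶ **Lemma 8.** *In Select, $\phi_i^TG^+\phi_i\le\pi_i^2$ for all $i\in J$, and*

$$\sum_{i\in J}\pi_i=\tilde O(k),\qquad\Big\|\sum_{i\in J}\frac{R_i^2}{\pi_i}\Big\|=\tilde O(\tau^2),\qquad\sum_{i\in J}\|R_i\|_F=\tilde O(k\tau).$$

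*Proof.* Consider the indices that survive level $h$ and have $c_i^h>0$. Group them by the integer $j\ge0$ with $2^j\theta c_i^h<\alpha_i\le2^{j+1}\theta c_i^h$.

By (6) with $t=2^{j+1}\theta$, each group has $\theta\sum c_i^h\le3C_0\sqrt q\,\tau$. The groups with $j\ge L$ together have $\theta\sum c_i^h\le2^{-L}\le\tau$. The survivors therefore satisfy

$$\sum_ic_i^h=\tilde O(\tau\sqrt k).$$

This gives $\sum_{i\in J}\pi_i^0=\tilde O(k)$ and $\operatorname{tr}H_h=r_h\cdot\tilde O(\tau\sqrt k)$.

The projections $P_h$ are nested and end in zero, so the projections $Q_h=P_h-P_{h+1}$ sum to $I$. Since $r_{h+1}+1\ge r_h/2$, inequality (3) gives $\|Q_hH_hQ_h\|=\tilde O(\tau\sqrt k)$. Put $\hat R_i=\sum_hQ_hR_i^h$. Using $\pi_i^0\ge\sqrt k\,c_i^h/\tau$, and Cauchy–Schwarz over the levels, we get

$$\Big\|\sum_{i\in J}\frac{\hat R_i\hat R_i^T}{\pi_i^0}\Big\|=\tilde O(\tau^2),\qquad\sum_{i\in J}\frac{\|R_i^0\|_F^2}{\pi_i^0}\le\tau^2\sum_{i\in J}\pi_i^0=\tilde O(k\tau^2).\tag{8}$$

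Now consider step 2. The update is a monotone function of $\pi$. Because $\phi_i^TG^+\phi_i\le\pi_i$, it does not increase the starting vector, whose entries are at least 1. Hence it does not increase any later iterate. This proves $\phi_i^TG^+\phi_i\le\pi_i^2$.

Let $d=\tilde O(k)$ be the length of $\phi_i$. Since $\sum_i\phi_i^TG^+\phi_i/\pi_i\le d$, an update takes total weight $s$ to at most $\sum_i\pi_i^0+\sqrt{ds}$. After $O(\log\ell)$ updates, the total is $\tilde O(k)$.

The matrix with entries $\Pi_{ij}=\phi_i^TG^+\phi_j/\sqrt{\pi_i\pi_j}$ is a projection, and

$$\frac{R_i}{\sqrt{\pi_i}}=\sum_{j\in J}(I-\Pi)_{ij}\frac{M_j}{\sqrt{\pi_j}}.$$

The right side vanishes if $M_j$ is replaced by a linear function of $\phi_j$. Both $M_j-\hat R_j$ and $M_j-R_j^0$ are such functions. So the identity also holds with $\hat R_j$, or with $R_j^0$, in place of $M_j$.

The $R_i$ are symmetric, and $I-\Pi$ is a contraction. Therefore

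$$\sum_i\frac{R_i^2}{\pi_i}\preceq\sum_i\frac{\hat R_i\hat R_i^T}{\pi_i},\qquad\sum_i\frac{\|R_i\|_F^2}{\pi_i}\le\sum_i\frac{\|R_i^0\|_F^2}{\pi_i}.$$

The remaining bounds follow from (8), from $\pi\ge\pi^0$ and from Cauchy–Schwarz. ◀

To analyze the sample, we use the matrix Bernstein inequality.

▶ **Lemma 9** (See [19]). *Let $W_i$ be independent, mean-zero, symmetric $d\times d$ matrices with $\|W_i\|\le a$ and $\|\sum_i\mathbb EW_i^2\|\le v$. Then $\mathbb E\|\sum_iW_i\|\le\sqrt{2v\ln(2d)}+\frac a3\ln(2d)$.*

▶ **Lemma 10.** *Let $\eta\in(0,1)$ and take $\kappa=\tilde O(\eta^{-2})$ large enough. With high probability, Select adds $\tilde O(\kappa k)$ indices to $S$, and some $w\in[0,2\ell]^{S\cap J}$ satisfies $\|M_J-\sum_iw_iM_i\|\le\eta\tau$.*

*Proof.* The size bound follows from Lemma 8 and a Chernoff bound. For the approximation, it suffices to show that one repetition of step 4 succeeds with probability $1/2$. All sums below are over $J$.

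Let $\chi_i=1/\bar p_i$ if $i$ is sampled, and $\chi_i=0$ otherwise. For symmetric $F$, put $a_i=\langle F,M_i\rangle$ and $\mu(F)=\sum_i|a_i|+\eta\tau\|F\|_*$. Define

$$\Xi=\sup_{\mu(F)\le1}\sum_i(1-\chi_i)(a_i)_+.$$

Let $\zeta_i$ be $\chi_i$ times an independent random sign when $\bar p_i<1$, and let $\zeta_i=0$ otherwise. Symmetrization and the contraction principle for the 1-Lipschitz function $a\mapsto a_+$ [13] give

$$\mathbb E\,\Xi\le2\,\mathbb E\sup_{\mu(F)\le1}\Big\langle F,\sum_i\zeta_iM_i\Big\rangle.$$

By the definition of $R_i$,

$$\sum_i\zeta_iM_i=\sum_jy_jM_j+\sum_i\zeta_iR_i,\qquad y_j=\sum_i\zeta_i\frac{\phi_i^TG^+\phi_j}{\pi_j}.$$

The last supremum is therefore at most $\|y\|_\infty+\|\sum_i\zeta_iR_i\|/(\eta\tau)$.

Both $|\zeta_i|$ and $\mathbb E\zeta_i^2$ are at most $1/(\kappa(\pi_i+\nu_i/\tau))$. Lemma 8 gives $|\phi_i^TG^+\phi_j|\le\pi_i\pi_j$, so every term of $y_j$ has magnitude at most $1/\kappa$. Moreover,

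$$\mathbb Ey_j^2\le\sum_i\frac{(\phi_i^TG^+\phi_j)^2}{\kappa\pi_i\pi_j^2}=\frac{\phi_j^TG^+\phi_j}{\kappa\pi_j^2}\le\frac1\kappa.$$

Likewise, $\|\zeta_iR_i\|\le\tau/\kappa$ and $\|\sum_i\mathbb E\zeta_i^2R_i^2\|=\tilde O(\tau^2)/\kappa$. Apply Lemma 9 to $\operatorname{diag}(y)$ and to $\sum_i\zeta_iR_i$. For our choice of $\kappa$, this gives $\mathbb E\,\Xi\le1/8$. As $\Xi\ge0$, we have $\Xi\le1/4$ with probability at least $1/2$.

On this event, every $F$ with $\|F\|_*\le1$ satisfies

$$\sum_ia_i-2\sum_i\chi_i(a_i)_+\le-\sum_i|a_i|+\frac{\mu(F)}2\le\eta\tau.$$

By the minimax theorem, the maximum of the left side over such $F$ equals

$$\min_{0\le w_i\le2\chi_i}\Big\|M_J-\sum_iw_iM_i\Big\|.$$

Finally, $\chi_i\le\ell$, because $\pi_i\ge1/\ell$. ◀

### 3.4 Proof of Theorem 1

For the fixed guess $\tau$, Select is called at most $s=\tilde O(1)$ times, and this bound does not depend on $\kappa$. Choose $\kappa$ as in Lemma 10 with $\eta=\epsilon/s$. This guess then adds $\tilde O(k)$ indices to $S$, so it is not abandoned.

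In step 1 of Algorithm 4, equations (6) and (7) show that every call to Select leaves total score at most $2C_0\sqrt q\,\tau\le\omega/16$. Lemma 6 therefore applies in every iteration. The step ends with disjoint removed sets $J^{(1)},J^{(2)},\dots$ and a certificate of size at most $32C_0\sqrt q\,\tau$ for the remaining set $U$.

In step 2, apply (5) with $F=\rho_t$, threshold $\theta$ and $\eta=\epsilon$. Together with (7), this gives

$$\langle\rho_t,M_{U\setminus J_t}\rangle\le(2+4\epsilon)\Delta+21\epsilon\tau.$$

The average reply has symmetric spectrum, so Claim 2 yields

$$\|\operatorname{avg}_tM_{U\setminus J_t}\|\le(2+4\epsilon)\Delta+22\epsilon\tau.$$

Now decompose

$$M_{[\ell]}=\sum_jM_{J^{(j)}}+\operatorname{avg}_tM_{J_t}+\operatorname{avg}_tM_{U\setminus J_t}.$$

Drop the last term, and replace each $M_{J^{(j)}}$ and $M_{J_t}$ by its approximation from Lemma 10. The replacements add error at most $\epsilon\tau$. The sets $J^{(j)}$ and $U$ are disjoint, so the combined weights lie in $[0,2\ell]^S$.

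The final convex program thus has value at most $(2+4\epsilon)\Delta+23\epsilon\tau$. Since $\tau\le2(\Delta+\delta)$, the output has error $(2+O(\epsilon))\Delta+O(\epsilon\delta)$. Dividing $\epsilon$ by a constant and undoing the scaling of $A$ and $B$ gives the stated error. Claim 3 gives the size and running time. ◀

## 4 Examples

### 4.1 A Separation from Unbiased Sampling

Let $q=1$, $n=2d$ and $B=A^T$. Take orthonormal vectors $e_0,\dots,e_d$, and let the columns of $A$ be $e_1,\dots,e_d$ together with $d$ copies of $e_0$. Then $\Delta_1\le1$: keep one copy of $e_0$ with the right weight and drop everything else. With $\delta=n^{-2}$, Theorem 1 gives error at most 3 using $\operatorname{polylog}n$ columns.

Now consider any unbiased sampler with at most $s$ nonzero weights, independent or not. Each of $e_1,\dots,e_d$ must have expected weight 1. The largest of these weights has expectation at least $d/s$, so the expected spectral error is at least $d/s-1$.

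### 4.2 Hidden Mixtures of Structure

Let $q=1$, and suppose the column-row pairs fall into three classes that are unknown to the algorithm.

1. The products in the first class span a space of dimension $d$. Their norms are arbitrary.
2. All partial sums in the second class have spectral norm at most $\eta$.
3. The two factors formed by the third class have spectral norm at most 1 and squared Frobenius norm at most $r$, where $r\ge1$.

Within any sub-collection, apply Carathéodory's theorem to the first class, drop the second, and apply (2) to the third. For $s\ge r$, this shows

$$\Delta_{d+s}\le\eta+O\big(\sqrt{r/s}\big).$$

Theorem 1 matches this bound, up to the factor $2+\epsilon$ and its additive term, with $\tilde O(d+s)$ columns. In contrast, bounds (1) and (2) for the whole input grow in proportion to the magnitude of the first class.

## 5 Summary and Conclusion

We gave an algorithm that approximates a matrix product in the spectral norm within a factor $2+\epsilon$ of the hereditary optimum over nonnegative reweightings, plus a small additive error. Its oversampling is polynomial in the block size, $1/\epsilon$ and $\log(mnp/\delta)$. For fixed $k$, $q$ and $\epsilon$, it runs in near-linear time. The result is theoretical, and we have not optimized the exponents.

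Three questions remain open. We do not know whether the factor 2 is necessary with polylogarithmic oversampling. Our analysis uses the low rank of each block, and it is unclear whether the oversampling must grow with $q$. Finally, Lemma 5 relies on the competitor's weights being nonnegative, so competing with signed weights would need a different argument.
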